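\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Classification of the Strongly Subadditive Nonextensive Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tsallis entropies of index $q\ge1$ are pseudoadditive on independent variables and strongly subadditive on arbitrary ones. This paper determines all entropies with these two properties. An entropy is only assumed to be symmetric, expansible, continuous on each finite simplex, and zero on point masses. Apart from multiples of the Shannon entropy $H$, the solutions are the positive multiples of $1-e^{-cH(p)}\prod_j(\sum_i p_i^{q_j})^{\beta_j}$, where $c\ge0$, $q_j>1$, $\beta_j\ge1$, and $\sum_j\beta_j(q_j-1)<\infty$. The concave solutions form a part of the Sharma-Mittal family, and one numerical identity singles out the Tsallis entropies. Every solution is shown to satisfy all unconditional linear inequalities of the Shannon entropy, including the non-Shannon-type ones. Finally, this is shown to fail completely without pseudoadditivity: there is a concave, strongly subadditive entropy whose linear inequalities are exactly the Shannon-type ones, for every number of variables.
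\end{abstract}

\section{Introduction}
Many alternatives to the Shannon entropy have been proposed, and a recurring question is which of them can support an information theory. The nonextensive entropies of Havrda and Charv\'at \cite{HC}, Dar\'oczy \cite{Dar}, and Tsallis \cite{Tsa} replace additivity by \emph{pseudoadditivity}. For $q\ge1$, they remain \emph{strongly subadditive} \cite{Fur}, which gives them a well-behaved mutual information. Martins, Aguiar, and Figueiredo \cite{MAF} identified that mutual information with their Jensen-Tsallis $q$-difference, a nonextensive form of the Jensen-Shannon divergence (JSD).

In the additive case, it is known why one entropy is preferred. Acz\'el, Forte, and Ng \cite{AFN} proved that a symmetric, expansible, additive, and subadditive entropy is a combination of those of Shannon and Hartley. Their axioms contain no formula. The usual nonextensive characterizations do. Suyari's axioms \cite{Suy}, adopted in \cite{MAF}, postulate a chain rule with weights $p_i^q$. Enciso and Tempesta \cite{ET} derive the Tsallis entropy from a composition law, but postulate the trace form $\sum_i\varphi(p_i)$.

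Our aim is a nonextensive counterpart of the Acz\'el-Forte-Ng theorem, in which neither an entropic index nor a functional form is assumed. The contributions are the following.
\begin{itemize}
\item A complete list of the continuous, pseudoadditive, strongly subadditive entropies (Theorem~\ref{th:main}). Each is assembled from the Shannon entropy and a discrete set of Tsallis entropies, every Tsallis factor having exponent at least one. Characterizations of the Sharma-Mittal and Tsallis entropies follow (Corollaries~\ref{co:SM} and~\ref{co:Ts}).
\item A proof that every entropy on the list obeys all unconditional linear information inequalities (Theorem~\ref{th:laws}), such as that of Zhang and Yeung \cite{ZY98}. Earlier work used the Shannon-type inequalities for Tsallis entropies \cite{Fur,VC}. For R\'enyi entropies of order other than $0$ and $1$, only nonnegativity and monotonicity survive \cite{LMW}.
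\item A concave, strongly subadditive entropy, not pseudoadditive, that obeys no linear inequality beyond the Shannon-type ones (Theorem~\ref{th:free}).
\end{itemize}

The classification begins by writing an additive functional as a mixture of R\'enyi entropies. For this we follow the route taken for divergences by Mu, Pomatto, Strack, and Tamuz \cite{MPST}, with a large-sample comparison modeled on those of Aubrun and Nechita \cite{AN08} and Jensen \cite{Jen}. Those comparisons concern majorization, whereas our axioms only allow symbols to be merged. The main new step shows that strong subadditivity forces the mixing measure to be discrete.

Section~\ref{sec:ax} fixes the axioms and relates them to the JSD. Section~\ref{sec:class} contains the classification. Information inequalities are treated in Section~\ref{sec:laws}, and pseudoadditivity is dropped in Section~\ref{sec:free}. Section~\ref{sec:concl} concludes, and the Appendix proves the large-sample comparison.

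\section{Entropies and Jensen-Type Differences}\label{sec:ax}
\subsection{Axioms}
All random variables take finitely many values.

\begin{definition}
An \emph{entropy} is a real function $F$, defined on probability vectors of all finite lengths, that is unchanged by permuting entries or appending zeros, is continuous on each simplex, and satisfies $F(1)=0$.
\end{definition}

We write $F(X)$ for the value of $F$ at the law of $X$.

\begin{definition}
An entropy is \emph{pseudoadditive}, with parameter $\kappa\in\mathbb R$, if for all $p$ and $r$,
\begin{equation}\label{eq:pa}
F(p\otimes r)=F(p)+F(r)-\kappa F(p)F(r).
\end{equation}
It is \emph{strongly subadditive} if, for all $X,Y,Z$,
\begin{equation}\label{eq:ssa}
F(X,Y,Z)+F(Z)\le F(X,Z)+F(Y,Z).
\end{equation}
\end{definition}

With $Y=X$, inequality \eqref{eq:ssa} gives \emph{monotonicity}, $F(Z)\le F(X,Z)$, so that $F\ge0$. With $Z$ constant, it gives subadditivity. A function $\Phi$ of probability vectors is called \emph{supermodular} if $-\Phi$ satisfies \eqref{eq:ssa}.

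\subsection{Standard Families}
Let $M_\alpha(p):=\sum_{i:p_i>0}p_i^\alpha$. The R\'enyi entropy is $R_\alpha:=(\ln M_\alpha)/(1-\alpha)$, extended by $R_1:=H$ and $R_\infty(p):=-\ln\max_ip_i$. It is additive and monotone, and it is continuous and nonincreasing in $\alpha\in[0,\infty]$. On the uniform distribution $u_m$ it equals $\ln m$.

The Sharma-Mittal entropies \cite{SM} are
\[
S_{q,s}:=\frac{1-e^{-(s-1)R_q}}{s-1},\qquad S_{q,1}:=R_q .
\]
They satisfy \eqref{eq:pa} with $\kappa=s-1$. The Tsallis entropy is $S_q:=S_{q,q}$, which equals $(1-M_q)/(q-1)$ for $q\ne1$. It is concave and strongly subadditive for $q\ge1$ \cite{Fur}.

\subsection{Jensen-Type Differences}
Let $Y$ have law $\pi$, and let $X$ have law $p_y$ given $Y=y$. Any entropy induces the quantity
\[
T_F^\pi(p_1,\ldots,p_m):=F(X)+F(Y)-F(X,Y).
\]
This is the JSD when $F=H$, and the Jensen-Tsallis $q$-difference of \cite{MAF} when $F=S_q$. Inequality \eqref{eq:ssa} says exactly that $T_F^\pi$ does not increase when symbols of $X$ are merged. It also yields $0\le T_F^\pi\le F(\pi)$, the bounds obtained in \cite{MAF} for $S_q$ with $q\ge1$. The next section thus determines all pseudoadditive extensions of the JSD that have this form and are monotone under merging.

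\section{The Classification}\label{sec:class}
\subsection{Product Entropies}
For a finite Borel measure $\mu$ on $[0,\infty]$, let
\[
\Phi_\mu(p):=\exp\Big(-\int R_\alpha(p)\,d\mu(\alpha)\Big).
\]

\begin{definition}
Let $\kappa>0$ and $c\ge0$. Let $(q_j,\beta_j)$ be a finite (possibly empty) or countable family with distinct $q_j>1$, with $\beta_j\ge1$, and with $\sum_j\beta_j(q_j-1)<\infty$. The associated \emph{product entropy} is
\begin{equation}\label{eq:prod}
F=\frac1\kappa\Big(1-e^{-cH}\prod_jM_{q_j}^{\beta_j}\Big).
\end{equation}
Equivalently, $1-\kappa F=\Phi_\mu$, where
\begin{equation}\label{eq:mu}
\mu=c\,\delta_1+\sum_j\beta_j(q_j-1)\,\delta_{q_j}.
\end{equation}
\end{definition}

\begin{proposition}\label{pr:suff}
A product entropy is a pseudoadditive, strongly subadditive entropy.
\end{proposition}
\begin{proof}
Continuity follows by dominated convergence, since $0\le R_\alpha\le\ln m$ on vectors of length $m$. Additivity of $R_\alpha$ gives \eqref{eq:pa}.

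Let $a,b,d,e$ be the values of a supermodular function at $Z$, $(X,Z)$, $(Y,Z)$, and $(X,Y,Z)$. Then $e\le b,d$ and $a\ge b+d-e$. If $\psi$ is convex and nondecreasing,
\begin{equation}\label{eq:comp}
\psi(a)+\psi(e)\ge\psi(b+d-e)+\psi(e)\ge\psi(b)+\psi(d).
\end{equation}
As $-H$ and $M_{q_j}$ are supermodular, so is each factor in \eqref{eq:prod}. For two nonnegative supermodular functions,
\[
aa'\ge(b+d-e)(b'+d'-e')\ge bb'+dd'-ee',
\]
the last two expressions differing by $(b-e)(d'-e')+(d-e)(b'-e')\ge0$. Hence finite products of the factors, and their limits, are supermodular.
\end{proof}

\subsection{Mixtures of R\'enyi Entropies}
In this subsection, $F$ is a strongly subadditive entropy satisfying \eqref{eq:pa} with $\kappa>0$, and $\Phi:=1-\kappa F$. Then $\Phi(p\otimes r)=\Phi(p)\Phi(r)$, and merging entries cannot decrease $\Phi$. In particular $\Phi(p)^2\le\Phi(p)$, so $0\le\Phi\le1$. The following comparison is proved in the Appendix.

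\begin{proposition}\label{pr:comp}
If $R_\alpha(p)>R_\alpha(r)$ for all $\alpha\in[0,\infty]$, then $\Phi(p)\le\Phi(r)$.
\end{proposition}

It leads to an integral representation, by the argument of \cite{MPST}.

\begin{proposition}\label{pr:mix}
There is a finite measure $\mu$ with $\Phi=\Phi_\mu$.
\end{proposition}
\begin{proof}
By continuity, $\Phi(w)>0$ for some $w=(1-\epsilon,\epsilon)$ with $0<\epsilon<1$. Given $p$, the R\'enyi entropies of $w^{\otimes k}$ all exceed those of $p$ when $k$ is large. Thus $\Phi(p)\ge\Phi(w)^k>0$, and $G:=-\ln\Phi$ is finite and additive.

Consider distributions $p^1,\ldots,p^l$ and reals $c_1,\ldots,c_l$. We claim that
\begin{equation}\label{eq:pos}
\sum_ic_iR_\alpha(p^i)\ge0\ \ \forall\alpha\quad\Longrightarrow\quad\sum_ic_iG(p^i)\ge0.
\end{equation}
Suppose first that the $c_i$ are integers and the hypothesis is strict. Collect the positive and the negative terms into two tensor products and apply Proposition~\ref{pr:comp}. In general, add the term $\epsilon R_\alpha(u_2)=\epsilon\ln2$, approximate the coefficients by rationals, clear denominators, and pass to the limit.

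By \eqref{eq:pos}, the rule $(\alpha\mapsto R_\alpha(p))\mapsto G(p)$ defines a positive linear functional on a subspace of $C[0,\infty]$ containing the constants. It extends to a positive functional on $C[0,\infty]$ by the Hahn-Banach theorem. The Riesz representation theorem then provides $\mu$.
\end{proof}

\subsection{Separation of the Orders}
We now show that the parts of $\mu$ on either side of a threshold can be observed independently. Fix $\tau\in(0,\infty)$. For an integer $N$ and probability vectors $w,w'$, define the concatenation
\[
[w,w']_N:=\big(\lambda w,\ (1-\lambda)\,w'\otimes u_N\big),\quad\frac{\lambda}{1-\lambda}=N^{1/\tau-1}.
\]

\begin{proposition}\label{pr:sep}
Suppose $\mu(\{\tau\})=0$, and let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to $(\tau,\infty]$ and $[0,\tau)$. Then
\begin{equation}\label{eq:sep}
\lim_{N\to\infty}\frac{\Phi_\mu([w,w']_N)}{\Phi_\mu([1,1]_N)}=\Phi_{\mu_+}(w)\,\Phi_{\mu_-}(w').
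\end{equation}
If $\Phi_\mu$ is supermodular, so are $\Phi_{\mu_+}$ and $\Phi_{\mu_-}$. Moreover, $\Phi_\mu$ determines $\mu$.
\end{proposition}
\begin{proof}
For finite $\alpha$,
\[
\frac{M_\alpha([w,w']_N)}{M_\alpha([1,1]_N)}=\theta M_\alpha(w)+(1-\theta)M_\alpha(w'),
\]
where $\theta/(1-\theta)=N^{\alpha/\tau-1}$. For $\alpha\neq1$, the difference $R_\alpha([w,w']_N)-R_\alpha([1,1]_N)$ therefore lies between $R_\alpha(w)$ and $R_\alpha(w')$. It tends to the former if $\alpha>\tau$, and to the latter if $\alpha<\tau$. The same holds for $\alpha=1$, where the difference is $\lambda H(w)+(1-\lambda)H(w')$ and $\lambda=\theta$. For $\alpha=\infty$, it equals $R_\infty(w)$ once $N$ is large. Dominated convergence gives \eqref{eq:sep}.

Given $(X,Y,Z)$, define a new triple as follows. With probability $\lambda$, it is $(X,Y,(0,Z))$. Otherwise it is $(*,*,(1,U))$, with $U$ uniform on $N$ values. Each of the four laws $w$ occurring in \eqref{eq:ssa} is thereby replaced by $[w,1]_N$. By \eqref{eq:sep}, supermodularity passes to $\Phi_{\mu_+}$. For $\Phi_{\mu_-}$, use $(*,*,0)$ with probability $\lambda$ and $(X,Y,(1,U,Z))$ otherwise, with $U$ independent of the rest. This produces the laws $[1,w]_N$.

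Finally, $\Phi_{\mu_-}(u_2)=2^{-\mu([0,\tau))}$. Two measures with the same $\Phi_\mu$ thus agree on $[0,\tau)$ for all but countably many $\tau$. They also have the same total mass, so they coincide.
\end{proof}

Two explicit tests, applied to restrictions of $\mu$, now determine its form.

\begin{proposition}\label{pr:disc}
If $\Phi_\mu$ is supermodular, then $\mu$ has the form \eqref{eq:mu}, with $q_j>1$ and $\beta_j\ge1$.
\end{proposition}
\begin{proof}
All interval endpoints in $(0,\infty)$ below are chosen among the non-atoms of $\mu$. By Proposition~\ref{pr:sep}, we may replace $\mu$ by its restriction to any such interval. We use supermodularity in the form
\begin{equation}\label{eq:ratio}
1+\frac{\Phi_\mu(X,Y,Z)}{\Phi_\mu(Z)}\ge\frac{\Phi_\mu(X,Z)+\Phi_\mu(Y,Z)}{\Phi_\mu(Z)}.
\end{equation}

\emph{Orders below one.} Suppose $\mu([0,\tau))>0$ for some $\tau<1$, and restrict $\mu$ to $[0,\tau)$. Let $Z=0$ with probability $1/2$, and let $Z$ otherwise be uniform on $m^3$ further values. When $Z=0$, let $X$ and $Y$ be independent and uniform on $m^2$ values. Otherwise let them be constant. With $t=1-\alpha>1-\tau$,
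\begin{align*}
\frac{M_\alpha(X,Z)}{M_\alpha(Z)}&=\frac{m^{3t}+m^{2t}}{m^{3t}+1}\le1+m^{-t},\\
\frac{M_\alpha(X,Y,Z)}{M_\alpha(Z)}&=\frac{m^{3t}+m^{4t}}{m^{3t}+1}\ge\frac{m^t}{2}.
\end{align*}
As $m\to\infty$, uniformly in $\alpha<\tau$, the increment $R_\alpha(X,Z)-R_\alpha(Z)$ tends to $0$ and $R_\alpha(X,Y,Z)-R_\alpha(Z)$ tends to $\infty$. In the limit, \eqref{eq:ratio} reads $1\ge2$. Hence $\mu([0,1))=0$.

\emph{Orders above one.} On $(1,\infty]$, put $d\nu=d\mu/(\alpha-1)$, with $\nu(\{\infty\})=0$. Let $I$ be $(\tau,\tau')$ or $(\tau,\infty]$, with $\tau>1$ and $\mu(I)>0$, and restrict $\mu$ to $I$. Let $Z$ be a fair bit. Let $X$ be uniform on $m$ values when $Z=0$, let $Y$ be so when $Z=1$, and let each be constant otherwise. Then $(X,Y,Z)$ is uniform on $2m$ values, while
\[
\frac{M_\alpha(X,Z)}{M_\alpha(Z)}=\frac{1+m^{1-\alpha}}2\ge\frac12,\qquad R_\infty(X,Z)=R_\infty(Z).
\]
Thus \eqref{eq:ratio} gives $1+m^{-\mu(I)}\ge2\cdot2^{-\nu(I)}$. Letting $m\to\infty$, we obtain
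\begin{equation}\label{eq:gap}
\mu(I)>0\quad\Longrightarrow\quad\nu(I)\ge1.
\end{equation}

Since $\nu((\tau,\infty])\le\mu([0,\infty])/(\tau-1)\to0$, the point $\infty$ is not in the support of $\mu$. If $q\in(1,\infty)$ is in the support, shrinking $I$ to $q$ in \eqref{eq:gap} gives $\nu(\{q\})\ge1$. So the support in $(1,\infty]$ consists of countably many atoms $q_j$, with $\beta_j:=\nu(\{q_j\})\ge1$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{th:main}
An entropy $F$, not identically zero, is strongly subadditive and pseudoadditive with parameter $\kappa$ if and only if one of the following holds:
\begin{itemize}
\item $\kappa=0$ and $F$ is a positive multiple of $H$;
\item $\kappa>0$ and $F$ is a product entropy \eqref{eq:prod} with that value of $\kappa$.
\end{itemize}
In the second case, $c$ and the pairs $(q_j,\beta_j)$ are unique.
\end{theorem}
\begin{proof}
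Sufficiency is classical for $H$, and is otherwise Proposition~\ref{pr:suff}. For necessity, subadditivity and \eqref{eq:pa} give $\kappa F(p)^2\ge0$, so $\kappa\ge0$. If $\kappa>0$, apply Propositions~\ref{pr:mix} and~\ref{pr:disc}. Uniqueness follows from Proposition~\ref{pr:sep}.

Let $\kappa=0$. By \eqref{eq:comp}, for each $t>0$ the entropy $1-e^{-tF}$ is strongly subadditive, and it is pseudoadditive with parameter $1$. If $\mu$ is its measure for $t=1$, uniqueness shows that its measure is $t\mu$ in general. Every exponent $\beta_j$ of $\mu$ would then satisfy $t\beta_j\ge1$ for all $t>0$. So there are none, and $F=cH$.
\end{proof}

Two of the hypotheses deserve comment. The function equal to $1$ on all nondegenerate distributions, and to $0$ on point masses, satisfies every hypothesis except continuity. The entropy $1-\max_ip_i$ is pseudoadditive, monotone, and subadditive, but it is not a product entropy, since its measure is $\delta_\infty$. So subadditivity cannot replace strong subadditivity.

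\subsection{The Sharma-Mittal and Tsallis Entropies}
Jensen differences are usually built from concave entropies. Adding that requirement leaves a single index. A related rigidity is known for multiplicative symmetric norms, which must be $\ell_p$ norms \cite{AN11}.

\begin{corollary}\label{co:SM}
The nonzero entropies that are concave, pseudoadditive, and strongly subadditive are exactly the positive multiples of $S_{q,s}$ with $1\le q\le s$.
\end{corollary}
\begin{proof}
Besides the multiples of $H$, these are the product entropies whose measure is a single atom. They are concave because $e^{-cH}$ and $M_q^\beta$ are convex.

Suppose that $\Phi_\mu$ is convex and that $\mu$ has two atoms. Choose a non-atom $\tau>1$ between them, so that $\mu_+$ and $\mu_-$ have masses $a>0$ and $b>0$. The map $(w,w')\mapsto[w,w']_N$ is affine, so the right side of \eqref{eq:sep} is jointly convex. Evaluate it at $(u_m,\delta)$, at $(\delta,u_l)$, and at their midpoint $(w,w')$, where $\delta$ is a point mass outside the supports of $u_m$ and $u_l$. We have
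\begin{align*}
R_\alpha(w)&\le\tfrac{\tau}{\tau-1}\ln2&&(\alpha>\tau),\\
R_\alpha(w')&\le H(w')=\ln2+\tfrac12\ln l&&(\alpha\ge1).
\end{align*}
Convexity therefore requires
\[
2^{-a\tau/(\tau-1)-b}\;l^{-b/2}\le\tfrac12\big(m^{-a}+l^{-b}\big).
\]
Letting $m\to\infty$ and then $l\to\infty$ gives a contradiction.
\end{proof}

The Tsallis entropies are those for which a single instance of \eqref{eq:ssa} is an equality. No concavity is needed here.

\begin{corollary}\label{co:Ts}
A nonzero, pseudoadditive, strongly subadditive entropy is a positive multiple of some $S_q$, $q\ge1$, if and only if
\begin{equation}\label{eq:one}
F(\tfrac14,\tfrac14,\tfrac14,\tfrac14)+F(\tfrac12,\tfrac12)=2F(\tfrac12,\tfrac14,\tfrac14).
\end{equation}
\end{corollary}
\begin{proof}
The identity holds for $H$. For a product entropy, it says that $g(0)+g(1)=2g(1/2)$, where
\[
g(\theta):=2^{-c\theta}\prod_j\big(1-\theta+\theta\,2^{1-q_j}\big)^{\beta_j}.
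\]
Each nontrivial factor is positive, convex, and strictly decreasing on $[0,1]$, and so is any product of them. For two such functions $f,h$, write $f_0,f_1,h_0,h_1$ for the endpoint values. Then
\[
f(\tfrac12)h(\tfrac12)\le\frac{(f_0+f_1)(h_0+h_1)}4<\frac{f_0h_0+f_1h_1}2.
\]
So \eqref{eq:one} holds exactly when there is one nontrivial factor and it is affine. This means $c=0$ and a single index with $\beta=1$.
\end{proof}

\section{Information Inequalities}\label{sec:laws}
\subsection{Almost Entropic Functions}
A function on the subsets of a finite set $E$ is \emph{almost entropic} if it is a limit of functions $A\mapsto H(X_A)$, where $X_A:=(X_i)_{i\in A}$. It then satisfies every inequality $\sum_Ac_AH(X_A)\ge0$ that holds for all random variables. We use three known facts.
\begin{itemize}
\item[(F1)] The almost entropic functions on $E$ form a closed convex cone \cite{ZY97}.
\item[(F2)] If $h$ is almost entropic and $C,E_1,\ldots,E_l\subseteq E$, then so is $A\mapsto h(C\cup\bigcup_{i\in A}E_i)-h(C)$. This follows from (F1), as conditional entropies are averages of entropies.
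\item[(F3)] If $h$ is almost entropic and $\rho\in[0,\infty)^E$, then so is $A\mapsto\min_{J\subseteq A}[h(J)+\rho(A\setminus J)]$, where $\rho(V):=\sum_{i\in V}\rho_i$. This is the convolution theorem of Mat\'u\v{s} \cite{Mat}.
\end{itemize}

\subsection{Residual Functions}
Let $D$ be a finite set, disjoint from $[n]:=\{1,\ldots,n\}$. A function $\Theta(A,U)$ of $A\subseteq[n]$ and $U\subseteq D$ is called \emph{residual} if
\[
h(A\cup T):=\Theta(\emptyset,D)-\Theta(A,D\setminus T)
\]
is almost entropic on $[n]\cup D$. One may think of $\Theta$ as the uncertainty left after observing $A$ and everything in $D$ outside $U$. Residual functions form a closed convex cone, and they are nondecreasing in $U$.

\begin{proposition}\label{pr:hash}
If $\Theta$ is residual and $\rho\in\mathbb R^D$, then
\[
\Theta^\rho(A,U):=\max_{V\subseteq U}\big[\Theta(A,V)-\rho(V)\big]
\]
is residual.
\end{proposition}
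\begin{proof}
First let $\rho\ge0$. Extend $h$ to a duplicate $D'$ of $D$, using (F2). Apply (F3) with weights $\rho$ on $D'$ and weight $\max h$ on all other elements. The resulting function $g$ satisfies
\begin{align*}
g(A\cup T\cup D')&=\min_{T\subseteq J\subseteq D}\big[h(A\cup J)+\rho(D\setminus J)\big]\\
&=\Theta(\emptyset,D)-\Theta^\rho(A,D\setminus T).
\end{align*}
Applying (F2) with $C=D'$ shows that $\Theta^\rho$ is residual.

In general, write $\rho=\rho^+-\rho^-$. Since $\Theta$ is nondecreasing in $V$, we may assume that $V$ contains every element of $U$ with negative weight. Hence $\Theta^\rho(A,U)=\Theta^{\rho^+}(A,U)+\rho^-(U)$. The last term is residual, as independent variables show.
\end{proof}

\subsection{Realizable Families}
Fix $X_1,\ldots,X_n$, with joint law $P$ and support $\Omega$. For $\omega\in\Omega$, let $B_A(\omega)$ be the set of points that agree with $\omega$ on $A$, and let $p_A(\omega):=P(B_A(\omega))$. An \emph{$A$-box} of $\Omega^m$ is a set $B_A(\xi_1)\times\cdots\times B_A(\xi_m)$.

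\begin{definition}
A family $\varphi=(\varphi_A)_{A\subseteq[n]}$ of real functions on $\Omega^m$ is \emph{realizable} if some residual $\Theta$, with $D=\Omega^m$, satisfies
\begin{equation}\label{eq:real}
\Theta(A,U)\le\sum_{\xi\in U}P^{\otimes m}(\xi)\,\varphi_A(\xi)
\end{equation}
for all $A$ and $U$, with equality whenever $U$ is a (possibly empty) union of $A$-boxes.
\end{definition}

The next proposition supplies a starting family and two operations.

\begin{proposition}\label{pr:ops}
The following statements hold.
\begin{itemize}
\item[(i)] For $\lambda_1,\ldots,\lambda_m\ge0$, the family $\prod_jp_A(\xi_j)^{\lambda_j}$ is realizable.
\item[(ii)] If $\varphi\ge0$ is realizable, each $\varphi_A$ is constant on $A$-boxes, and $\gamma\ge1$, then $\varphi^\gamma$ is realizable.
\item[(iii)] If $\varphi$ is realizable on $\Omega^m$, then $\sum_{\xi_m}P(\xi_m)\varphi_A(\xi)$ is realizable on $\Omega^{m-1}$.
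\end{itemize}
\end{proposition}
\begin{proof}
We first prove a truncation rule. Suppose that each $\varphi_A$ is constant on $A$-boxes, and that $\Theta$ realizes $\varphi+f$ for a function $f$ not depending on $A$. For $t\in\mathbb R$, put $\rho_\xi=P^{\otimes m}(\xi)(f(\xi)+t)$. By \eqref{eq:real},
\[
0\le\Theta^\rho(A,U)\le\sum_{\xi\in U}P^{\otimes m}(\xi)\,(\varphi_A(\xi)-t)_+ .
\]
If $U$ is a union of $A$-boxes, so is $V=U\cap\{\varphi_A>t\}$, and this $V$ attains the upper bound. By Proposition~\ref{pr:hash}, $(\varphi-t)_+$ is realizable. The functions $\Theta^\rho$ are continuous in $t$, so we may integrate them using
\begin{align*}
e^x&=\int_{-\infty}^\infty(x-t)_+\,e^t\,dt,\\
x^\gamma&=\gamma(\gamma-1)\int_0^\infty(x-t)_+\,t^{\gamma-2}\,dt\quad(x\ge0,\ \gamma>1).
\end{align*}
Hence $e^\varphi$ is realizable, and so is $\varphi^\gamma$ if $\varphi\ge0$. Taking $f=0$ proves (ii).

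For (i), let $\Theta_1(A,U)$ be the Shannon entropy of $\omega\sim P$, conditioned on $X_A$ and on the indicators of the points outside $U\subseteq\Omega$. This function is residual, and
\[
\Theta_1(A,U)=\sum_{\omega\in U}P(\omega)\ln\frac{P(U\cap B_A(\omega))}{P(\omega)}.
\]
Thus it realizes $\ln(p_A/P)$ on $\Omega$. For $U\subseteq\Omega^m$, apply $\Theta_1$ to each section of $U$ along coordinate $j$, and average over the other coordinates with respect to $P^{\otimes(m-1)}$. By (F1) and (F2), this realizes $\ln(p_A(\xi_j)/P(\xi_j))$. Consequently $\varphi+f$ is realizable, where
\[
\varphi_A=\sum_j\lambda_j\ln p_A(\xi_j),\qquad f=-\sum_j\lambda_j\ln P(\xi_j).
\]
By the truncation rule, $e^\varphi$ is realizable, which is (i).

For (iii), use $(A,U)\mapsto\Theta(A,U\times\Omega)$, which is residual by (F2).
\end{proof}

Alternating the last two operations builds up any product entropy.

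\begin{theorem}\label{th:laws}
Let $F$ be a pseudoadditive, strongly subadditive entropy. For all $X_1,\ldots,X_n$, the function $A\mapsto F(X_A)$ is almost entropic. Hence $F$ satisfies every unconditional linear inequality satisfied by $H$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, we may assume that $F$ is a product entropy. We have $M_q^{c/(q-1)}\to e^{-cH}$ as $q\downarrow1$. So by (F1), it suffices to treat finite products $\Phi=\prod_{j=1}^mM_{q_j}^{\beta_j}$. Order the exponents so that $1=:\beta_0\le\beta_1\le\cdots\le\beta_m$. On $\Omega^i$, define
\[
\varphi^{(i)}_A(\xi):=\prod_{j\le i}p_A(\xi_j)^{(q_j-1)\beta_j/\beta_i}\prod_{j>i}M_{q_j}(X_A)^{\beta_j/\beta_i}.
\]
The family $\varphi^{(m)}$ is realizable by Proposition~\ref{pr:ops}(i). In $\varphi^{(i)}$, the coordinate $\xi_i$ occurs through $p_A(\xi_i)^{q_i-1}$, whose $P$-average is $M_{q_i}(X_A)$. Averaging over $\xi_i$, and then raising to the power $\beta_i/\beta_{i-1}\ge1$, turns $\varphi^{(i)}$ into $\varphi^{(i-1)}$. All these functions are constant on $A$-boxes. By (iii) and (ii), $\varphi^{(0)}_A=\Phi(X_A)$ is realizable on the one-point set $D=\Omega^0$.

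Equality holds in \eqref{eq:real} for $U=D$. Therefore $\Theta(\emptyset,D)-\Theta(A,D)=1-\Phi(X_A)$ is almost entropic.
\end{proof}

\section{Entropies Without Pseudoadditivity}\label{sec:free}
\subsection{Combining Entropies}
A \emph{polymatroid} is a nondecreasing, submodular set function that vanishes at $\emptyset$. A linear inequality is of \emph{Shannon type} if all polymatroids satisfy it. Every strongly subadditive entropy satisfies these inequalities, and we show that nothing more follows without \eqref{eq:pa}. The construction uses Edmonds' rank formula \cite{Edm}, with entropies in place of capacities.

\begin{proposition}\label{pr:min}
Let $h$ be a polymatroid on $E$, and let $G_i$, $i\in E$, be concave, strongly subadditive entropies. Then so is
\[
F_h:=\min_{S\subseteq E}\Big[h(S)+\sum_{i\in E\setminus S}G_i\Big].
\]
\end{proposition}
\begin{proof}
Only \eqref{eq:ssa} needs an argument. Let $S$ and $T$ attain the minimum at $(X,Z)$ and $(Y,Z)$. Use $S\cup T$ at $(X,Y,Z)$ and $S\cap T$ at $Z$. The terms in $h$ compare correctly by submodularity. For $i\notin S\cup T$, use strong subadditivity of $G_i$. For $i\in S\setminus T$, use $G_i(Z)\le G_i(Y,Z)$, and argue symmetrically for $i\in T\setminus S$.
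\end{proof}

\subsection{An Entropy with Only Shannon-Type Inequalities}
Tsallis entropies with widely separated values of $q-1$ respond to different variables. This lets one entropy imitate every polymatroid.

\begin{theorem}\label{th:free}
There is a concave, strongly subadditive entropy $F$ with the following property. For every $n$, an inequality $\sum_{A\subseteq[n]}c_AF(X_A)\ge0$ holds for all $X_1,\ldots,X_n$ if and only if it is of Shannon type.
\end{theorem}
\begin{proof}
Let $h_1,h_2,\ldots$ list all polymatroids with rational values in $[0,1]$, each one infinitely often. Take their ground sets to be consecutive blocks $E_1,E_2,\ldots$ of positive integers. Put $n_s:=\max E_s$, and $\eta_j:=1/(s\cdot s!\,n_s^2)$ for $j\in E_s$.

We choose independent variables $X_j$ and indices $q_j>1$ such that the entropies $G_j:=S_{q_j}/S_{q_j}(X_j)$ satisfy
\begin{equation}\label{eq:diag}
G_j(X_j)=1,\qquad G_i(X_j)\le\eta_{\max(i,j)}\quad(i\ne j).
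\end{equation}
Suppose this is done for $i<j$. If $\Pr(X\ne0)\le\epsilon$, then $S_q(X)\le q\epsilon/(q-1)$. So we can fix $\epsilon\in(0,1)$ such that $G_i(X)\le\eta_j$ for all such $X$ and all $i<j$. Let $X_j=0$ with probability $1-\epsilon$. Otherwise, let it be uniform on so many further values that $H(X_j)\ge2H(X_i)/\eta_j$ for all $i<j$. Finally, take $q_j$ so close to $1$ that $S_{q_j}(X_j)\ge H(X_j)/2$. Since $S_{q_j}\le H$, we get $G_j(X_i)\le\eta_j$ for $i<j$.

Define $F:=\sum_sF_{h_s}/s!$, where $F_{h_s}$ is built from the $G_i$ with $i\in E_s$. As $0\le F_{h_s}\le1$, the series converges uniformly. By Proposition~\ref{pr:min}, $F$ is a concave, strongly subadditive entropy.

Let $A\subseteq E_s$. If $i\in A$, then $G_i(X_A)\ge1$ by monotonicity. In the minimum defining $F_{h_s}(X_A)$, each $S$ either contains $A$ or incurs such a term. Hence $F_{h_s}(X_A)\ge h_s(A)$. For an upper bound, subadditivity and \eqref{eq:diag} give
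\[
\sum_{i\le n_s,\ i\notin A}G_i(X_A)\le\frac1{s\cdot s!}.
\]
Choose $S=A$ in $F_{h_s}$ and $S=\emptyset$ in the earlier terms, and bound the later terms by $\sum_{k>s}1/k!\le1/(s\cdot s!)$. This yields
\[
h_s(A)\le s!\,F(X_A)\le h_s(A)+2/s .
\]
Each listed polymatroid recurs for arbitrarily large $s$, so it satisfies every linear inequality valid for $F$. The listed polymatroids generate the cone of all polymatroids, which is rational and polyhedral. Every inequality valid for $F$ is therefore of Shannon type, and the converse was noted above.
\end{proof}

In particular, this $F$ violates the Zhang-Yeung inequality, even on independent variables. By Theorem~\ref{th:laws}, it is not pseudoadditive. Being symmetric and concave, it is maximized by uniform distributions. It thus has the continuity, maximality, and expansibility required by the Shannon-Khinchin axioms.

\section{Conclusion}\label{sec:concl}
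We have classified the continuous, pseudoadditive, strongly subadditive entropies, and with them the pseudoadditive extensions $T_F^\pi$ of the JSD that are monotone under merging. The entropic index and the restriction $q\ge1$ both emerge from the axioms. All these entropies obey the unconditional linear inequalities of the Shannon entropy, whereas strong subadditivity and concavity alone imply only the Shannon-type ones. We leave open the classification under ordinary subadditivity, and whether Theorem~\ref{th:laws} extends to composition laws other than \eqref{eq:pa}.

\appendix[Proof of Proposition~\ref{pr:comp}]
\emph{Reduction.} Let $d$ be the size of the support of $r$. The case $d=1$ is trivial. For large $N$, approximate $r$ by a vector $r'$ with the same support. Approximate $p$ by a vector $p'$ with the same support and $d+1$ additional entries, each equal to $1/N$. Take all entries to be multiples of $1/N$.

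Merging the additional entries into an old one can only decrease $R_\alpha(p')$. Also, $R_\alpha(w)$ is jointly continuous in $\alpha\in[0,\infty]$ and in $w$, as long as the support of $w$ is fixed. So $R_\alpha(p')>R_\alpha(r')$ for all $\alpha$ when $N$ is large. Since $\Phi$ is continuous, nonnegative, and multiplicative, it suffices to obtain $r'^{\otimes k}$ by merging entries of $p'^{\otimes k}$, for some $k$. We now drop the primes.

\emph{Packing.} Regard the entries of $p^{\otimes k}$ as items, and the entries $Q_j$ of $r^{\otimes k}$ as bins. Place the items in decreasing order of size, each in any bin with enough room. If all are placed, the bins are exactly full.

The total room always equals the total size of the unplaced items, and each bin's room is a multiple of $N^{-k}$. So items of size $N^{-k}$ always fit. If an item of size $s>N^{-k}$ does not fit, the total room is at most $\sum_j\min(Q_j,s)$, and it exceeds the total size of the items smaller than $s$.

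Let $W_k$ and $W_k'$ be sums of $k$ independent copies of $-\ln p_i$ with $i\sim p$, and of $-\ln r_i$ with $i\sim r$, respectively. Write $s=e^{-ka}$. It is enough to prove, for large $k$, that
\begin{equation}\label{eq:pack}
\Pr(W_k>ka)\ge\sum_j\min(Q_j,e^{-ka})
\end{equation}
whenever $R_\infty(p)\le a<\ln N$.

\emph{Large deviations.} Put $L_p(t):=\ln\sum_{i:p_i>0}p_i^{1-t}$, which equals $tR_{1-t}(p)$ for $t\le1$. Define
\[
I_p^\pm(a):=\sup_{\pm t\ge0}\,[ta-L_p(t)],
\]
and likewise for $r$. By Cram\'er's theorem \cite{DZ},
\begin{align*}
k^{-1}\ln\Pr(W_k>ka)&\to-I_p^+(a)&&(a<\ln N),\\
k^{-1}\ln\Pr(W_k'\le ka)&\to-I_r^-(a)&&(a>R_\infty(r)).
\end{align*}
In these ranges the suprema are attained and are continuous in $a$. The convergence is locally uniform, because the functions involved are monotone. Fix $a_0$ with $H(r)<a_0<H(p)$, and let $a_1:=\ln(Nd/(d+1))$. There are three cases.

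\emph{Case $a\ge a_1$.} The items of size $N^{-k}$ have total size at least $((d+1)/N)^k\ge d^ke^{-ka}$. As there are $d^k$ bins, \eqref{eq:pack} follows.

\emph{Case $a_0\le a\le a_1$.} For $t\in[0,1]$, we have $\min(Q,s)\le Q^{1-t}s^t$. So the right side of \eqref{eq:pack} is at most $e^{-kJ(a)}$, where
\[
J(a):=\max_{0\le t\le1}[ta-L_r(t)].
\]
We claim that $ta-L_p(t)<J(a)$ for every $t\ge0$. For $t=0$, this holds because $a>H(r)$ makes $J(a)$ positive. For $0<t\le1$, it holds because $L_p(t)>L_r(t)$. For $t>1$, we have $L_p(t)\ge\ln(d+1)+(t-1)\ln N$, whence
\[
ta-L_p(t)\le a-\ln(d+1)<a-L_r(1).
\]
Thus $I_p^+<J$ on this compact interval. The gap is uniform by continuity, and \eqref{eq:pack} holds there for large $k$.

\emph{Case $R_\infty(p)\le a\le a_0$.} Inequality \eqref{eq:pack} is equivalent to
\[
\Pr(W_k\le ka)\le\sum_j(Q_j-e^{-ka})_+ .
\]
The left side is at most $e^{-kI_p^-(a)}$, by Chernoff's bound. The right side is at least $\frac12\Pr(W_k'\le ka-\ln2)$. This equals $e^{-kI_r^-(a)+o(k)}$ uniformly in $a$, since $R_\infty(p)>R_\infty(r)$.

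If $I_r^-(a)$ is attained at some $t<0$, then $L_p(t)<L_r(t)$ gives $I_p^-(a)>I_r^-(a)$. If it is attained at $t=0$, the same conclusion follows from $a<H(p)$. The function $I_p^--I_r^-$ is lower semicontinuous, so it is bounded below by a positive constant on this interval. This proves \eqref{eq:pack} for large $k$. \hfill$\square$

\end{document}
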